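# A SHORT PROOF OF THE LIMIT THEOREM FOR RESULT CACHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Result caching reduces the cost of simulating two stochastic models in series by storing the outputs of the first model and feeding each of them to the second model several times. Haas (2014) gave a strong law of large numbers and a central limit theorem for the resulting estimator under a growing computing budget. The replication fraction is fixed, the costs are nonnegative with finite means and not identically zero, and the output has finite variance. We give a short elementary proof of this theorem under the same assumptions. For all large run lengths, the total estimation error is exactly a sum of two ordinary random walks. The theorem then follows from the classical limit arguments for i.i.d. sums and Kolmogorov's maximal inequality, with no functional limit theory.

## 1 INTRODUCTION

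In this paper we revisit the limit theorem that underlies the *result caching (RC)* method of Haas (2014). A composite model consists of an upstream model $M_1$ whose output drives a downstream model $M_2$. To obtain $n$ outputs from $M_2$, the RC method runs $M_1$ only about $\alpha n$ times and cycles through the stored results. The theorem identifies the asymptotic variance of the estimator under a large computing budget, and so provides the criterion by which $\alpha$ is chosen.

Three features complicate the analysis. Outputs that share an input are dependent. The number of affordable replications is random and may depend on the outputs. Finally, the experiments for different $n$ are not nested.

**Example 1** Let $\alpha=0.4$. For $n=10$ the cache has four entries, which are used $3,3,2,2$ times. For $n=11$ it has five entries, which are used $3,2,2,2,2$ times. The longer experiment thus omits an execution of $M_2$ that the shorter one contains, and may even cost less. Both experiments, however, consist of two complete passes through the cache followed by one last pass. This common pattern is what our proof uses.

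The proof in Haas (2014), which is the only earlier one that we know, groups the outputs by cache entry and treats the group sums as a triangular array. It determines their limiting variance by a strong law and a uniform-integrability argument, verifies a Lindeberg condition, and applies a functional central limit theorem (FCLT) for arrays. It then appeals to a theorem of Glynn and Whitt (1992) to pass to the random run length. Two of its lemmas are argued separately for integer and non-integer $1/\alpha$.

We group the outputs by pass instead. The complete passes form one random walk and the last pass forms another, and neither walk changes with $n$. The variance is then a direct calculation, and the random run length can be handled one walk at a time. None of the steps just listed is needed, and the two cases differ only in one line of arithmetic.

The ingredients have the following origins. Haas (2014, Lemmas 1 and 2) already separates the last pass from the others in his two-case strong-law calculations. We merge the cases by a different choice of rounding and use the same decomposition for the central limit theorem (CLT). The use of Kolmogorov's inequality to remove a random index is due to Doeblin (1938), and is the basis of the proof by Rényi (1957) of the random-sum form of the theorem of Anscombe (1952); see Malinovskii (2024) for the history. We prove the version that we need. For $\alpha=1$, our argument reduces to the classical one for renewal-reward sums; see Gut (2009) and, for a recent application, Janson (2023).

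## 2 THE TWO-MODEL SETTING

We use the model of Haas (2014). Let

$$Z_j=(X_{1;j},T_{1;j},X_{2;j,0},T_{2;j,0},X_{2;j,1},T_{2;j,1},\ldots),\qquad j\ge 0,$$

be independent and identically distributed (i.i.d.). The $j$th execution of $M_1$ has output $X_{1;j}$ and cost $T_{1;j}\ge0$. The $i$th execution of $M_2$ on this input has real-valued output $X_{2;j,i}$ and cost $T_{2;j,i}\ge0$. Given $X_{1;j}$, the pairs $(X_{2;j,i},T_{2;j,i})$, $i\ge0$, are i.i.d. Costs and outputs may be dependent. The quantity to be estimated is $\theta=E[X_{2;0,0}]$.

Fix a *replication fraction* $\alpha\in(0,1]$. An experiment with $n\ge1$ replications has a cache of size $m_n=\lceil\alpha n\rceil$. Replication $l=im_n+j$, where $0\le j<m_n$, uses cache entry $j$ during pass $i$. The experiment therefore involves the index pairs

$$D_n=\{(j,i): 0\le j<m_n,\ i\ge0,\ im_n+j<n\},$$

as illustrated in Table 1. Its estimate and its cost are

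$$\theta_n=\frac1n\sum_{(j,i)\in D_n}X_{2;j,i}\qquad\text{and}\qquad C_n=\sum_{j=0}^{m_n-1}T_{1;j}+\sum_{(j,i)\in D_n}T_{2;j,i}.$$

We set $\theta_0=C_0=0$.

Table 1: Replication numbers $l$ in Example 1 ($n=10$, $\alpha=0.4$, $m_n=4$).

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| Pass $i=0$ | 0 | 1 | 2 | 3 |
| Pass $i=1$ | 4 | 5 | 6 | 7 |
| Pass $i=2$ | 8 | 9 | | |

## 3 ASYMPTOTIC EFFICIENCY

For a budget $c>0$, the run length and the estimator are

$$N(c)=\sup\{n\ge0:C_n\le c\}\qquad\text{and}\qquad U(c)=\theta_{N(c)}.$$

Write $c_1=E[T_{1;0}]$, $c_2=E[T_{2;0,0}]$, and $\mu=\alpha c_1+c_2$. We assume that $\mu>0$. This is implicit in the original statement, since otherwise all costs vanish almost surely (a.s.) and $U(c)$ is undefined. Also write $V_1=\mathrm{Var}[X_{2;0,0}]$, $V_2=\mathrm{Cov}[X_{2;0,0},X_{2;0,1}]$, and $r_\alpha=\lfloor1/\alpha\rfloor$, and define

$$h(\alpha)=V_1+[2r_\alpha-\alpha r_\alpha(r_\alpha+1)]V_2\qquad\text{and}\qquad g(\alpha)=\mu\,h(\alpha).$$

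The symbol $\Rightarrow$ stands for convergence in distribution, and $\mathcal N(0,1)$ for a standard normal random variable. The following result is Theorem 1 of Haas (2014); we prove it in Appendix A.

**Theorem 1** In the setting above, let $E[T_{1;0}+T_{2;0,0}+X_{2;0,0}^2]<\infty$. Then, as $c\to\infty$,

$$U(c)\to\theta\quad\text{a.s.}\tag{1}$$

and

$$c^{1/2}[U(c)-\theta]\Rightarrow\sqrt{g(\alpha)}\,\mathcal N(0,1).\tag{2}$$

The original statement also assumes that $h(\alpha)>0$. Our proof does not use this assumption; when $h(\alpha)=0$, the limit in (2) is the constant 0. The asymptotic efficiency of the RC method is $1/g(\alpha)$, and we refer to Haas (2014) for its maximization over $\alpha$.

## 4 ESTIMATION WITH A FIXED RUN LENGTH

Haas (2014) extracts from his proof three further results, which justify point and interval estimates when $n$ is chosen in advance. The shorter argument retains all three. Set

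$$h_n(\alpha)=\frac1n\sum_{j=0}^{m_n-1}\Bigl(\sum_{i:(j,i)\in D_n}(X_{2;j,i}-\theta_n)\Bigr)^2 .$$

Under the hypotheses of Theorem 1, as $n\to\infty$,

$$\theta_n\to\theta\ \text{ a.s.},\qquad n^{1/2}[\theta_n-\theta]\Rightarrow\sqrt{h(\alpha)}\,\mathcal N(0,1),\qquad h_n(\alpha)\to h(\alpha)\ \text{ a.s.}$$

These are Lemma 1, Lemma 2, and Remark 1 in Appendix A. If $h(\alpha)>0$ and $z$ is the $(1-\delta/2)$-quantile of the standard normal distribution, then the interval $\theta_n\pm z\,(h_n(\alpha)/n)^{1/2}$ has limiting coverage $1-\delta$.

## 5 CONCLUSION

Counting outputs by pass reduces the RC limit theorem to facts about two i.i.d. sums. The case $\alpha=1$ with unit costs already contains the strong law and the CLT for i.i.d. variables of finite variance. Beyond the tools behind those two results, the general case needs only Kolmogorov's inequality and Slutsky's theorem. We have treated two models in series, and have not considered the general acyclic data flows that Haas (2014) proposes for further study.

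## A PROOF OF THEOREM 1

Besides Slutsky's theorem, we use three textbook facts (Chung 2001). Let $R(k)$ be the sum of the first $k$ terms of an i.i.d. sequence.

- *Strong law.* If the terms have finite mean $a$, then $R(k)/k\to a$ a.s.
- *Kolmogorov's inequality.* If they have mean 0 and variance $v<\infty$, then $P\{\max_{k\le m}|R(k)|\ge x\}\le mv/x^2$ for $x>0$.
- *Characteristic functions.* If they have mean 0 and variance $v<\infty$, then their characteristic function satisfies $\log\phi(u)=-vu^2/2+o(u^2)$ as $u\to0$. Moreover, pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

Summation indices start at 0, and empty sums equal 0. The hypotheses of Theorem 1 are in force throughout. Subtracting $\theta$ from each $X_{2;j,i}$, we may take $\theta=0$. Put $S_n=n\theta_n$.

Let $q=\lceil1/\alpha\rceil-1$, so that $q\alpha<1\le(q+1)\alpha$, and set

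$$\beta=1-q\alpha\in(0,\alpha]\qquad\text{and}\qquad k_n=n-qm_n.$$

Then $m_n/n\to\alpha$ and $k_n/n\to\beta>0$. Also $k_n\le m_n$, because $n\le(q+1)\alpha n\le(q+1)m_n$. Hence there is a deterministic $n_0$ such that $1\le k_n\le m_n$ for $n\ge n_0$. For such $n$, the experiment consists of $q$ passes through the whole cache and one pass through its first $k_n$ entries. In terms of the two random walks

$$A(m)=\sum_{j<m}\ \sum_{i<q}X_{2;j,i}\qquad\text{and}\qquad B(k)=\sum_{j<k}X_{2;j,q},$$

we therefore have, for $n\ge n_0$,

$$S_n=A(m_n)+B(k_n)\qquad\text{and}\qquad C_n=\sum_{j<m_n}\Bigl(T_{1;j}+\sum_{i<q}T_{2;j,i}\Bigr)+\sum_{j<k_n}T_{2;j,q}.\tag{3}$$

Each of the four sums over $j$ has i.i.d. terms that do not depend on $n$. The terms of $A$ and $B$ have mean 0 and finite variance. We begin with the almost sure limits.

**Lemma 1** With probability 1, $\theta_n\to0$ as $n\to\infty$, and $N(c)/c\to1/\mu$ as $c\to\infty$.

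*Proof.* The strong law, applied to the four sums in (3), gives $S_n/n\to0$ and

$$C_n/n\to\alpha(c_1+qc_2)+\beta c_2=\mu\quad\text{a.s.}$$

Since $C_n\to\infty$, each $N(c)$ is finite. Since $N(c)\ge n$ whenever $c\ge C_n$, we have $N(c)\to\infty$. The definition of $N(c)$ gives $C_{N(c)}\le c<C_{N(c)+1}$, whether or not $C_n$ is monotone. Dividing by $N(c)$ shows that $c/N(c)\to\mu$. □

Next comes the CLT for a deterministic run length.

**Lemma 2** As $n\to\infty$, $S_n/\sqrt n\Rightarrow\sqrt{h(\alpha)}\,\mathcal N(0,1)$.

*Proof.* The sum $\sum_{i<p}X_{2;0,i}$ has mean 0 and variance $v_p=pV_1+p(p-1)V_2$. Let $\phi_p$ be its characteristic function. For $n\ge n_0$, the cache entries contribute independently to $S_n$, with $k_n$ of them used $q+1$ times and $m_n-k_n$ used $q$ times. Thus, for each real $t$, the characteristic function of $S_n/\sqrt n$ satisfies

$$\phi_{q+1}(t/\sqrt n)^{k_n}\,\phi_q(t/\sqrt n)^{m_n-k_n}\to\exp\bigl(-\tfrac12t^2[\beta v_{q+1}+(\alpha-\beta)v_q]\bigr).$$

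Substituting $\beta=1-q\alpha$, we find that

$$\beta v_{q+1}+(\alpha-\beta)v_q=V_1+[2q-\alpha q(q+1)]V_2=h(\alpha).\tag{4}$$

For the last equality, note that $q=r_\alpha$ unless $1/\alpha$ is an integer, in which case $2q-\alpha q(q+1)$ and $2r_\alpha-\alpha r_\alpha(r_\alpha+1)$ both equal $1/\alpha-1$. □

The last lemma is Doeblin's argument. It requires no independence between the indices and the walk.

**Lemma 3** Let $R$ be a random walk whose i.i.d. steps have mean 0 and variance $v<\infty$. Let $K_c$ and $K'_c$ be integer-valued random variables such that $K_c/c$ and $K'_c/c$ converge a.s. to the same constant $a>0$ as $c\to\infty$. Then $[R(K_c)-R(K'_c)]/\sqrt c\to0$ in probability.

*Proof.* Fix $\varepsilon>0$ and $\delta\in(0,a)$. For large $c$, let $J$ be the set of integers in $[(a-\delta)c,(a+\delta)c]$ and let $b=\min J$. With probability tending to 1, both indices lie in $J$, and then

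$$|R(K_c)-R(K'_c)|\le2\max_{k\in J}|R(k)-R(b)|.$$

The maximum involves at most $2\delta c$ steps, so Kolmogorov's inequality yields

$$\limsup_{c\to\infty}P\bigl\{|R(K_c)-R(K'_c)|\ge\varepsilon\sqrt c\bigr\}\le\frac{8\delta v}{\varepsilon^2}.$$

Now let $\delta\downarrow0$. □

**Proof of Theorem 1.** Lemma 1 gives $\theta_n\to0$ and $N(c)\to\infty$ a.s., and (1) follows.

For (2), write $N=N(c)$ and $\nu=\lfloor c/\mu\rfloor$. With probability tending to 1, both are at least $n_0$, and then (3) gives

$$S_N-S_\nu=[A(m_N)-A(m_\nu)]+[B(k_N)-B(k_\nu)].$$

By Lemma 1, $m_N/c$ and $m_\nu/c$ converge a.s. to $\alpha/\mu$, while $k_N/c$ and $k_\nu/c$ converge a.s. to $\beta/\mu$. Applying Lemma 3 to each bracket shows that $(S_N-S_\nu)/\sqrt c\to0$ in probability. Lemma 2 gives $S_\nu/\sqrt c\Rightarrow\sqrt{h(\alpha)/\mu}\,\mathcal N(0,1)$. Since $c/N\to\mu$ a.s., Slutsky's theorem yields

$$c^{1/2}U(c)=\frac cN\cdot\frac{S_N}{\sqrt c}\Rightarrow\mu\sqrt{h(\alpha)/\mu}\;\mathcal N(0,1)=\sqrt{g(\alpha)}\,\mathcal N(0,1).\qquad\square$$

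The two remarks below are not used in the proof.

**Remark 1** To see that $h_n(\alpha)\to h(\alpha)$ a.s., put $G_j(p)=\sum_{i<p}X_{2;j,i}$. Let $\tilde h_n$ be defined as $h_n(\alpha)$, but with $\theta_n$ replaced by $\theta=0$. For $n\ge n_0$,

$$\tilde h_n=\frac1n\sum_{j<m_n}G_j(q)^2+\frac1n\sum_{j<k_n}\bigl[G_j(q+1)^2-G_j(q)^2\bigr].$$

By the strong law and (4), this converges a.s. to $\alpha v_q+\beta(v_{q+1}-v_q)=h(\alpha)$. Centering at $\theta_n$ changes each of the $m_n\le n$ inner sums by at most $(q+1)|\theta_n|$. The triangle inequality for the Euclidean norm then gives $|h_n(\alpha)^{1/2}-\tilde h_n^{1/2}|\le(q+1)|\theta_n|\to0$ a.s.

**Remark 2** The FCLT in Haas (2014) concerns partial sums over the cache entries of a single experiment. That process should be distinguished from the run-length process $s\mapsto S_{\lfloor sn\rfloor}/\sqrt n$, which is the one stopped by the budget. Indeed, (3) and the identity $\mathrm{Cov}[A(m),B(k)]=\min(m,k)\,qV_2$ give, for $0<s<1$,

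$$\lim_{n\to\infty}\frac1n\mathrm{Cov}[S_{\lfloor sn\rfloor},S_n]=s\,h(\alpha)+qV_2\,[\min(s\alpha,\beta)-s\beta].$$

If $V_2>0$ and $1/\alpha$ is not an integer, the second term is positive, so this limiting covariance is not that of a Brownian motion. Applying Lemma 3 to $A$ and $B$ separately avoids any need to relate the two processes.
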